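# Reweighting Fixes the NTK: Global Convergence and Complexity of IRLS

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteratively Reweighted Least Squares (IRLS) is one of the oldest methods for $\ell_1$ minimization. It is also the procedure proposed for turning the Neural Tangent Kernel (NTK) of a gated ReLU network into the optimal kernel of its convex program. For basis pursuit, existing convergence proofs modify the iteration or assume a nondegeneracy that fails at sparse solutions, and convergence of the plain iteration has been an open problem. We prove that on every basis pursuit instance, from almost every initialization, plain IRLS converges to a global minimizer, and its optimality gap eventually decays geometrically. If weights are kept from becoming exactly zero, convergence holds from every positive initialization and for every group lasso problem, including the gated ReLU program. Convergence can nevertheless be extremely slow: a lasso with $m$ variables can require $2^{2^{\Omega(m)}}$ iterations to come within a factor of two of the optimum. For regularized problems, smoothing by $\epsilon$ reduces the count to order $\log^2(1/\epsilon)$. Hence a number of reweightings polynomial in the input dimension fixes the NTK, although there are exponentially many masking kernels.

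## 1 Introduction

The NTK [1] describes wide networks whose features stay fixed during training. Convex reformulations [2, 3] describe globally optimal networks, whose features depend on the labels. Dwaraknath, Ergen and Pilanci [4] placed both in one family of weighted masking kernels. They proposed to move from the first to the second by IRLS: solve a kernel regression, replace each kernel weight by the norm of its coefficient block, and repeat. Their experiments show this procedure reaching the optimum. Whether it must do so, and after how many rounds, determines whether repeated kernel regression can account for feature learning in this model.

These questions predate neural networks. The same iteration is Weiszfeld's method for the geometric median [5] and, in dual form, Lawson's method for Chebyshev approximation [6]. For $\ell_1$ minimization under linear constraints, Straszak and Vishnoi [7] singled out its convergence as an open problem. They gave a starting point from which it fails, and they analyzed a damped variant. We show that the failing starting points always form a null set, and we then study the speed of the iteration with and without smoothing.

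**Notation and Preliminaries.** We write $[p]=\{1,\dots,p\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. Given feature matrices $\Phi_i\in\mathbb R^{n\times d_i}$, their concatenation $\Phi=[\Phi_1\cdots\Phi_p]$ and targets $y\neq0$, we study

$$P^*=\min_w P(w),\qquad P(w):=\frac1{2\lambda}\|\Phi w-y\|^2+\sum_{i=1}^p\|w_i\|. \tag{1}$$

For $\lambda=0$, the first term stands for the constraint $\Phi w=y$. We then assume feasibility and, without loss of generality, that $\Phi$ has full row rank. *Basis pursuit* is the case $\lambda=0$ with all $d_i=1$.

For positive weights $\eta\in\mathbb R^p$, define

$$K(\eta)=\sum_i\eta_i\Phi_i\Phi_i^T,\qquad z(\eta)=(K(\eta)+\lambda I)^{-1}y,\qquad w_i(\eta)=\eta_i\Phi_i^Tz(\eta).$$

Then $w(\eta)$ minimizes

$$Q(w,\eta)=\frac1{2\lambda}\|\Phi w-y\|^2+\frac12\sum_i\Big(\frac{\|w_i\|^2}{\eta_i}+\eta_i\Big)\ \ge\ P(w). \tag{2}$$

A block with zero weight is fixed at zero in (2). For a block vector $g$, we write $\eta g=(\eta_ig_i)_i$.

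**Our Contributions.**

- In Section 3, we prove that the dual iterates of reweighting converge without any nondegeneracy assumption (Theorem 3.2). This removes the Haar condition from the theory of Lawson's algorithm.
- In Section 4, we show that exact zeros are the only obstruction to global convergence (Theorem 4.1). We then prove that **plain IRLS solves every basis pursuit instance from almost every initialization** (Theorem 4.2).
- In Section 5, we show that plain IRLS can need **doubly exponentially many iterations** (Theorem 5.1). With smoothing and $\lambda>0$, the count depends only polylogarithmically on the number of kernels (Theorem 5.2).

## 2 Masking Kernels and IRLS

### 2.1 From the NTK to the Convex Program

For data $X\in\mathbb R^{n\times d}$, let $D_1,\dots,D_p$ be the distinct masks $\mathrm{diag}(\mathbf 1\{Xu\ge0\})$, where $u\in\mathbb R^d$. Sauer's lemma gives $p\le(n+1)^d$. With $\Phi_i=D_iX$, problem (1) is a rescaling of the convex program for a gated ReLU network with weight decay [3].

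It is shown in [4] that this program is a Multiple Kernel Learning (MKL) problem over the kernels $K(\eta)$. It is also shown there that the NTK equals $K(\tilde\eta)$, where $\tilde\eta_i$ is the probability that a Gaussian $u$ produces $D_i$. We consider three versions of the resulting algorithm.

> **Algorithm 1 (IRLS).** Choose $\eta(0)$. For $t=0,1,\dots$, set $w(t)=w(\eta(t))$ and apply one of the following rules.
>
> - *Plain:* $\eta_i(t+1)=\|w_i(t)\|$.
> - *Guarded:* as in the plain rule, except that $\eta_i(t+1)=\eta_i(t)/(t+2)$ if $w_i(t)$ is exactly zero.
> - *Smoothed:* $\eta_i(t+1)=\sqrt{\|w_i(t)\|^2+\epsilon^2}$.

The plain rule is the alternating minimization derived in [4], and the smoothed rule is its standard stabilization. The guarded rule places no positive floor under the weights.

### 2.2 Earlier Convergence Results

K uhn [8] proved that Weiszfeld's method converges unless an iterate lands on a data point. The classical analysis of Lawson's method uses the Haar condition [6, 9], and the related theory for optimal designs assumes nonsingular limiting information matrices [10]. For scalar problems with $\lambda>0$, Figueiredo, Bioucas-Dias and Nowak [11] studied the avoidance of exact zeros and the optimality of limits.

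For basis pursuit, IRLS with adaptively decreasing smoothing converges under the null space property [12], at a globally linear rate [13]. Damped [7] and otherwise modified [14] updates have iteration bounds polynomial in $p$. For fixed smoothing, the nonasymptotic bound of [15] scales with $1/\epsilon$. Since smoothing can change the objective by $p\epsilon$, these bounds are exponential in $d$ for masking kernels.

The main difficulty arises when $\lambda=0$ and the iterates approach a sparse point. Then $K(\eta)$ becomes singular, and $z(\eta)$ depends on ratios of weights that all tend to zero. Near a suboptimal point, some weight grows at each step. However, several blocks might take turns growing while all of them decay overall. The next section excludes this behavior.

## 3 Reweighting as Chebyshev Approximation

Let $\mathcal G$ be an affine space of block vectors $g=(g_1,\dots,g_p)$, with direction space $L$. Define

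$$\Gamma(\eta)=\operatorname*{argmin}_{g\in\mathcal G}\sum_i\eta_i\|g_i\|^2 .$$

This is the unique $g\in\mathcal G$ with $\eta g\perp L$. Lawson's algorithm repeats the update $\eta_i\leftarrow\eta_i\|\Gamma_i(\eta)\|$. Our induction requires a perturbed version.

**Definition 3.1.** A triple $(\eta,g,\eta^+)$ with positive weights is an *$e$-step* for $\mathcal G$ if

$$\eta g\perp L,\qquad \mathrm{dist}(g,\mathcal G)\le e,\qquad 0\le\eta_i^+/\eta_i-\|g_i\|\le e\quad\text{for all }i.$$

**Theorem 3.2.** *Suppose $(\eta(t),g(t),\eta(t+1))$ is an $e_t$-step for every $t$, and $e_t\to0$. Then $g(t)$ converges.*

All proofs appear in the supplementary material. The idea is to order the blocks by weight. Lawson's monotonicity gives a limiting growth rate for the heaviest block. We extend that rate down the ordering until a permanent gap in the weights appears. Above the gap, strict convexity forces $g$ to converge. Below it, the blocks run a perturbed iteration for a smaller problem.

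**Corollary 3.3.** *Under the same assumptions, the limit minimizes $\max_i\|g_i\|$ over $\mathcal G$. In particular, Lawson's algorithm converges to a best Chebyshev approximation whenever its weights stay positive.*

## 4 Global Convergence of IRLS

For $\lambda=0$, IRLS is a rescaling of Lawson's algorithm on $\mathcal G=\{\Phi^Tz:y^Tz=1\}$. Once the dual iterates converge, a violated dual constraint would make a weight grow without bound. This leads to our first main result.

**Theorem 4.1.** *For every instance of (1), with any $\lambda\ge0$, and for every positive initialization, the iterates $w(t)$ of guarded IRLS converge to a global minimizer. For basis pursuit, there are moreover $C<\infty$ and $\rho<1$, depending on the instance and initialization, such that $P(w(t))-P^*\le C\rho^t$.*

Removing the guard for basis pursuit takes a separate argument. After one step, the weights lie in a set of lower dimension, which a later step might map into a coordinate hyperplane. We prove that this happens only for coordinates that decouple from the problem.

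**Theorem 4.2 (Convergence of plain IRLS).** *Consider any basis pursuit instance, or any instance of (1) with $\lambda>0$. For Lebesgue almost every positive $\eta(0)$, plain IRLS satisfies the conclusions of Theorem 4.1. For basis pursuit, the same holds with $\eta_i(0)=|w_i^{\rm init}|$ for almost every feasible $w^{\rm init}$.*

The theorem assumes neither uniqueness, general position nor a null space property. The example in [7] shows that "almost every" cannot be replaced by "every."

**Remark 4.3 (Fixing the NTK).** Take the masks with $\tilde\eta_i>0$ and start guarded IRLS at $\tilde\eta$. For every dataset and every $\lambda\ge0$ for which the program is feasible, the iterates converge to an optimal gated ReLU network over these masks. If that network is nonzero, the normalized weights converge to optimal MKL weights, because the limit minimizes (2) jointly. Masks of Gaussian probability zero can be included by giving them any positive initial weight.

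## 5 Analysis of Iteration Complexity

The guarantees above are asymptotic. Our next result shows that plain IRLS has no general polynomial, or even exponential, iteration bound.

**Theorem 5.1.** *Let $\Phi\in\mathbb R^{(m+1)\times m}$ have columns $\Phi_k=e_{k-1}-e_k$, where $e_0,\dots,e_m$ is the standard basis. Let $y=m^3e_0$ and $\lambda=1$. For all sufficiently large $m$ and every $\eta(0)\in(0,1]^m$, the weights of plain IRLS stay positive, and*

$$P(w(t))\ge2P^*\qquad\text{for all }t\le2^{2^{m/4}}.$$

Here each weight is multiplied by a factor no larger than the preceding weight. While one weight spends $S$ steps recovering, the next falls so far that it needs about $S^2/2$ steps. Smoothing limits the depth of this fall.

**Theorem 5.2.** *Let $\lambda>0$, $\eta(0)\ge0$, $B=P(w(0))$, $R=\max_i\|\Phi_i\|$ and $\delta\in(0,1)$. If $0<\epsilon\le\delta B/p$, then smoothed IRLS satisfies $P(w(t))\le P^*+6\delta B$ whenever*

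$$t\ \ge\ C\Big(1+\frac{R^2B}{\lambda}\Big)\frac{\log^2(4B/\epsilon)}{\delta^4},$$

*where $C$ is an absolute constant.*

**Remark 5.3 (Rounds needed to fix the NTK).** For masking kernels started at $\tilde\eta$, the value $B$ is the objective of the NTK solution, and $R\le\|X\|$. Taking $\epsilon=\delta B/p$ gives the bound

$$O\Big(\big(1+\|X\|^2B/\lambda\big)\,\delta^{-4}\,\big(d\log(n+1)+\log(4/\delta)\big)^2\Big)$$

on the number of kernel regressions, for every dataset and with all masks included.

## 6 Discussion and Limitations

Smoothing is not needed for IRLS to converge. Its role is quantitative: for $\lambda>0$, even an exponentially small floor removes a doubly exponential delay.

Several questions remain. When $\lambda=0$ and some $d_i>1$, we prove convergence with the guard, but we do not prove that it is almost surely unnecessary. The slow instance is a general lasso, and we do not know whether masking kernels started at the NTK can be equally slow. Finally, Theorem 5.2 counts iterations. Each iteration still involves all $p$ masks, so it does not give a polynomial-time training algorithm. Hardness results for regularized training are given in [16].

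# Supplementary Material

## A Proofs

We use two published results.

**Bounded projections** (Dikin; see [17, 18]). Fix a subspace. The projections onto it that are orthogonal for some positive diagonal inner product have uniformly bounded Euclidean operator norms.

**Kurdyka–Łojasiewicz inequality** [19]. Let $f>0$ be a differentiable semialgebraic function on a bounded open semialgebraic set. There are $c,r>0$ and $\alpha\in(0,1)$ such that $\|\nabla f\|\ge cf^\alpha$ wherever $f<r$.

In Sections A.1–A.4, constants may depend on the instance and the trajectory, but not on time.

### A.1 Proof of Theorem 3.2

By bounded projections, $\Gamma$ is bounded and every $e$-step satisfies $\|g-\Gamma(\eta)\|\le Ce$. Writing $\pi=\eta/\sum_i\eta_i$ and $\Gamma=\Gamma(\eta)$, define

$$v(\eta)=\Big(\sum_i\pi_i\|\Gamma_i\|^2\Big)^{1/2},\qquad m(\eta)=\sum_i\pi_i\|\Gamma_i\|,$$

$$\mathrm{Var}(\eta)=v^2-m^2=\sum_i\pi_i(\|\Gamma_i\|-m)^2.$$

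Part (a) of the next lemma is Lawson's inequality with errors. Part (b) follows the standard argument for a Lyapunov function with finitely many critical values [20].

**Lemma A.1.**

*(a) Fix $b>0$. For small $e$, every $e$-step with $v(\eta)\ge b$ satisfies*

$$v(\eta^+)^2\ge v(\eta)^2+\mathrm{Var}(\eta)-C_be.$$

*(b) For $0<b<a$, there is $e>0$ such that no chain of $e$-steps leads from $v\ge a$ to $v\le b$.*

*(c) Consider a sequence of $e$-steps with $e\to0$, along which $v(\eta)$ and $v(\eta^+)$ both tend to $\theta>0$. Then $\|g_i\|\to\theta$ for any choice of blocks with $\pi_i$ bounded away from zero.*

*Proof.* (a) Let $\Gamma^+=\Gamma(\eta^+)$. Orthogonality gives $v^2=\sum_i\pi_i\Gamma_i^T\Gamma_i^+$. Since $m\ge v^2/C\ge b^2/C$, the new normalized weights are $\pi_i^+=\pi_i\|\Gamma_i\|/m+O_b(e)$. By Cauchy–Schwarz,

$$v^4\le m\sum_i\pi_i\|\Gamma_i\|\,\|\Gamma_i^+\|^2=m^2\big(v(\eta^+)^2+O_b(e)\big).$$

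Now use $v^4/m^2\ge2v^2-m^2$.

(b) Suppose $\mathrm{Var}\to0$ along some sequence of weights. Pass to limits $\bar\pi,\bar g,\bar v$ of $\pi,\Gamma,v$. Then $\|\bar g_i\|=\bar v$ on the support $S$ of $\bar\pi$, and $\bar g$ minimizes $\sum_i\bar\pi_i\|g_i\|^2$ on $\mathcal G$. Hence

$$\bar v=\min_{g\in\mathcal G}\max_{i\in S}\|g_i\|.$$

There are finitely many such values. Choose $b<b'<a'<a$ so that $[b',a']$ contains none of them. Then $\mathrm{Var}$ is bounded away from zero whenever $v\in[b',a']$.

By (a), for small $e$, a step cannot decrease $v$ from a value in $[b',a']$, and it cannot go from above $a'$ to below $b'$. Thus the condition $v\ge b'$ is preserved.

(c) Part (a) gives $\mathrm{Var}\to0$, so $m\to\theta$, and the claim follows. ∎

We prove the theorem by induction on $p$, the case $p=0$ being empty. If $0\in\mathcal G$, then $\Gamma=0$ and $g(t)\to0$. So assume $0\notin\mathcal G$.

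**Step 1: $v(\eta(t))$ tends to some $\theta>0$.** The limit exists by Lemma A.1(b). The vector $\eta\Gamma/\sum_i\eta_i\|\Gamma_i\|^2$ minimizes $\sum_i\|x_i\|^2/\eta_i$ on the fixed affine space $\{x:x^Tg=1\text{ for all }g\in\mathcal G\}$. By bounded projections it is bounded, so

$$S(\eta):=\sum_i\eta_i\|\Gamma_i\|\le C\sum_i\eta_i\|\Gamma_i\|^2 .$$

For an $e$-step, the conditions $\eta_i^+\ge\eta_i\|g_i\|$ and $\eta g\perp L$ give

$$S(\eta^+)\ge\sum_i\eta_ig_i^T\Gamma_i^+=\sum_i\eta_ig_i^T\Gamma_i\ge(1/C-Ce)\,S(\eta).$$

Since $0<S(\eta)\le C\sum_i\eta_i$, the total weight decays at most exponentially. Its ratio between consecutive times is at most $v+O(e_t)$, so $\theta=0$ is impossible.

**Step 2: blocks above a gap converge.** Say that $U\subseteq[p]$ *dominates* along a sequence of times tending to infinity if

$$\|g_i\|\to\theta\quad(i\in U),\qquad \eta_l/\eta_i\to0\quad(i\in U,\ l\notin U).$$

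Let $\bar g\in\mathcal G$ be a limit point of $g$ along such a sequence. Let $g'\in\mathcal G$ satisfy $\|g_i'\|\le\theta$ on $U$, and put $h=g'-\bar g\in L$. Then $\bar g_i^Th_i\le-\|h_i\|^2/2$ for $i\in U$.

Suppose $h_U\ne0$. Divide the identity $\sum_i\eta_ig_i^Th_i=0$ by the largest weight of a block $i\in U$ with $h_i\neq0$. Along the subsequence defining $\bar g$, the terms outside $U$ vanish, while the sum over $U$ stays below a negative constant. This contradiction shows that $g'_U=\bar g_U$.

Consequently $g_U$ converges along the sequence, to a vector $\bar g_U$ that depends only on $U$. Put $W=[p]\setminus U$ and

$$\mathcal G_W=\{g_W:g\in\mathcal G,\ g_U=\bar g_U\}.$$

The vector $\eta_Wg_W$ is orthogonal to the direction space of $\mathcal G_W$. Also $\mathrm{dist}(g_W,\mathcal G_W)\to0$, since every limit point lies in $\mathcal G_W$. Thus **the steps restricted to $W$ are $o(1)$-steps for $\mathcal G_W$**. We write $v_W$ and $\mathrm{Var}_W$ for the quantities of this restricted problem.

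**Step 3: blocks of comparable weight have the same rate.** Let $\eta_{(1)}\ge\dots\ge\eta_{(p)}$ be the sorted weights. Consider the statement

$$(H_j)\qquad\max\big\{\,\big|\|g_i(t)\|-\theta\big|:\ \eta_i(t)\ge\eta_{(j)}(t)\big\}\to0 .$$

Step 1 and Lemma A.1(c) give $(H_1)$. We claim that $(H_j)$ implies the same statement with threshold $\kappa\eta_{(j)}(t)$, for every fixed $\kappa>0$.

Write $\mu=\eta_{(j)}$. Choose $\Lambda\ge\max(1,2/\theta)$ that bounds all multipliers $\eta_i(t+1)/\eta_i(t)$. For large $t$, every block of weight at least $\mu$ has multiplier in $[1/\Lambda,\Lambda]$. Hence $\mu(t+1)/\mu(t)\in[1/\Lambda,\Lambda]$. It follows that each quantity $\max(1,\eta_i/\mu)$ changes by a factor of at most $\Lambda^2$, in either direction, in one step.

Take any times $t_k\to\infty$. Pass to a subsequence on which each $\eta_i/\mu$ converges in $[0,\infty]$, and let $U$ be the set of blocks with infinite limit. Then $|U|<j$. By the previous paragraph, $U$ dominates along $t_k+\tau$ for every fixed $\tau\in\mathbb Z$.

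The heaviest block of $W=[p]\setminus U$ has weight at least $\mu$, so its norm $\|g_i\|$ tends to $\theta$. In particular, $v_W(t_k+\tau)\ge\theta/(2\sqrt p)$ for large $k$.

By a diagonal argument, assume that $v_W(t_k+\tau)\to\bar v(\tau)$ and $\mathrm{Var}_W(t_k+\tau)\to\bar V(\tau)$ for every $\tau$. Lemma A.1(a) gives

$$\bar v(\tau+1)^2\ge\bar v(\tau)^2+\bar V(\tau).$$

Thus $\bar v$ is bounded and nondecreasing, and $\bar V(\tau)\to0$ as $\tau\to\pm\infty$. The heaviest block carries at least a $1/p$ share of the weight of $W$ and has limiting norm $\theta$. Therefore $\bar v(\tau)\to\theta$ at both ends, and so $\bar v\equiv\theta$.

The total weight of $W$ at time $t_k$ is $O(\mu)$. Lemma A.1(c) now covers the blocks of $W$ with weight at least $\kappa\mu$, and $(H_j)$ covers $U$. This proves the claim.

**Step 4: either a permanent gap opens or the rate extends.** Assume $(H_j)$ with $j<p$, and let $q=\eta_{(j+1)}/\eta_{(j)}$. For large $t$, we have $q(t+1)\le\Lambda^2q(t)$. If $q(t)<\Lambda^{-2}$, the set of the $j$ heaviest blocks is unchanged at time $t+1$.

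We show that $\limsup q>0$ implies $(H_{j+1})$. Otherwise, there are times $t_k\to\infty$ at which a block of weight $\eta_{(j+1)}$ has $\|g_i\|$ bounded away from $\theta$. Step 3 forces $q(t_k)\to0$.

Fix $0<\kappa<\min(\limsup q,\Lambda^{-2})$. Let $[a_k,b_k)$ be the maximal interval containing $t_k$ on which $q<\kappa$. These intervals are finite, and $a_k\to\infty$. On $[a_k,b_k]$, the set $U$ of the $j$ heaviest blocks is constant and $q\le\Lambda^2\kappa$.

We have $q(b_k)\ge\kappa$. We also have $q(a_k)\ge\kappa/\Lambda^2$, because by Step 3 the $j+1$ heaviest blocks at time $a_k-1$ have multipliers at least $1/\Lambda$. Applying Step 3 at both endpoints, with $W=[p]\setminus U$, gives

$$\frac{\sum_{i\in W}\eta_i\|g_i\|^2}{\sum_{i\in W}\eta_i}\to\theta^2\qquad\text{at the times }a_k\text{ and }b_k. \tag{3}$$

Now let $\kappa\to0$, choosing $k$ so large for each $\kappa$ that (3) and $a_k\to\infty$ persist. Pass to a subsequence on which $U$ is fixed. Then $U$ dominates along every choice of times in the intervals $[a_k,b_k]$. By Step 2, the restricted steps are uniformly $o(1)$-steps there.

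By (3), $v_W$ tends to $\theta$ at both endpoints. Lemma A.1(b) excludes both a dip below $\theta$ and a return from above it, so $v_W\to\theta$ uniformly on $[a_k,b_k]$. By Lemma A.1(c), every heaviest block of $W$ at time $t_k$ has norm tending to $\theta$. This contradicts the choice of $t_k$.

**Step 5: conclusion.** Let $j$ be the largest index for which $(H_j)$ holds. By Step 4, either $j=p$ or $q\to0$. In both cases a fixed nonempty set $U$ dominates along all times. By Step 2, $g_U(t)$ converges, and the remaining blocks satisfy the hypothesis of the theorem for $\mathcal G_W$. They converge by induction. ∎

### A.2 Proof of Corollary 3.3

Let $\bar g$ be the limit and put $\beta=\max_i\|\bar g_i\|$. Blocks with $\|\bar g_i\|<\beta$ carry a vanishing share of the weight, so $v(\eta(t))\to\beta$. On the other hand, $v(\eta)\le\max_i\|g_i\|$ for all $\eta$ and all $g\in\mathcal G$. ∎

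### A.3 Proof of Theorem 4.1

**Descent.** Define

$$\gamma_i=\|\Phi_i^Tz(\eta)\|,\qquad J(\eta)=\min_wQ(w,\eta)=\frac12\Big(y^Tz(\eta)+\sum_i\eta_i\Big).$$

Then $y^Tz=\sum_i\eta_i\gamma_i^2+\lambda\|z\|^2$. With $w$ fixed, updating $\eta_i$ lowers $Q$ by $\eta_i(1-\gamma_i)^2/2$ if $\gamma_i>0$, and by at least $\eta_i/4$ if $\gamma_i=0$. Hence

$$J(\eta(t))-J(\eta(t+1))\ge\tfrac14\Delta_t^2,\qquad\Delta_t^2:=\sum_i\eta_i(t)(1-\gamma_i(t))^2. \tag{4}$$

So $J$ decreases to some $J_\infty\ge P^*$, the weights are bounded, and $\Delta_t\to0$. By Cauchy–Schwarz,

$$\Big|\sum_i\eta_i(\gamma_i^2-1)\Big|\le2\Delta_t\sqrt{J(\eta(0))}\to0.$$

Writing $z(t)=z(\eta(t))$, we obtain

$$y^Tz(t)-\tfrac\lambda2\|z(t)\|^2\to J_\infty. \tag{5}$$

**Dual convergence for $\lambda=0$.** By (5), $E_t:=y^Tz(t)\to J_\infty>0$. Put

$$\mathcal G=\{\Phi^Tz:y^Tz=1\},\qquad g(t)=\frac{\Phi^Tz(t)}{E_t},\qquad\hat\eta(t)=\frac{\eta(t)}{\prod_{s<t}E_s}.$$

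Then $g(t)\in\mathcal G$. Also $\hat\eta(t)g(t)\perp L$, because $K(\eta(t))z(t)=y$. Finally, $\hat\eta_i(t+1)/\hat\eta_i(t)-\|g_i(t)\|$ equals either $0$ or $1/((t+2)E_t)$. Theorem 3.2 shows that $g(t)$ converges, and hence so does $z(t)$.

**Convergence of the weights.** The $\gamma_i(t)$ are bounded. For $\lambda=0$ this was just shown, and for $\lambda>0$ we have $\|z\|\le\|y\|/\lambda$.

Put $u_i=\sqrt{\eta_i}$ and $f(u)=J(\eta)-J_\infty$. Since $\partial f/\partial u_i=u_i(1-\gamma_i^2)$,

$$\|\nabla f(u(t))\|\le C\Delta_t,\qquad\|u(t+1)-u(t)\|\le\Delta_t.$$

If $f_t:=f(u(t))$ is ever zero, then (4) makes the sequence constant from that time on. Otherwise we argue as in [21]. Apply the Kurdyka–Łojasiewicz inequality on a bounded part of $\{u>0,\ f>0\}$. With (4) and concavity, it gives, for large $t$,

$$f_t^{1-\alpha}-f_{t+1}^{1-\alpha}\ge(1-\alpha)f_t^{-\alpha}\Delta_t^2/4\ge c'\Delta_t .$$

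Thus $\sum_t\Delta_t<\infty$, and $\eta(t)$ converges. For $\lambda>0$, convergence of $z(t)$ follows by continuity. In all cases, $z(t)\to\bar z$ and $w(t)\to\bar w$, with $P(\bar w)\le J_\infty$.

**Optimality.** If $\|\Phi_i^T\bar z\|>1$, the positive weight $\eta_i(t)$ would diverge. Hence $\|\Phi_i^T\bar z\|\le1$ for every $i$. For every feasible $w$, (5) now gives

$$P(w)\ge\bar z^T(y-\Phi w)-\tfrac\lambda2\|\bar z\|^2+\bar z^T\Phi w=J_\infty\ge P(\bar w).$$

**Rate for basis pursuit.** With $s=\Phi^T\bar z$, we have

$$P(w(t))-P^*=\sum_i\big(|w_i(t)|-s_iw_i(t)\big).$$

If $|s_i|=1$, then $w_i(t)$ eventually has sign $s_i$, and its term is zero. If $|s_i|<1$, then $\eta_i(t)$ and $w_i(t)$ decay geometrically. ∎

### A.4 Proof of Theorem 4.2

Call block $i$ *idle* if $w_i(\eta)=0$ for all positive $\eta$. Changing the weight of an idle block, even to zero, does not affect $w(\eta)$. It therefore suffices to show that, for almost every initialization, no other block ever vanishes. The plain and guarded rules then produce the same $w(t)$.

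**The case $\lambda>0$.** Delete the idle blocks. Each $\gamma_i^2$ is then a nonzero rational function of $\eta$, so it is positive almost everywhere.

At a point where all $\gamma_i>0$, let $G$ have columns $\sqrt{\eta_i}\,\Phi_i\Phi_i^Tz/\gamma_i$. The Jacobian of $\log\eta\mapsto\log(\eta\gamma)$ is similar, through $\mathrm{diag}(\sqrt{\eta_i}\gamma_i)$, to

$$I-G^T(K+\lambda I)^{-1}G.$$

This matrix is positive definite because $GG^T\preceq K$. So preimages of null sets under the update are null. A countable union over iterations finishes this case.

**Basis pursuit.** Let $V=\{x:\Phi x\in\mathbb Ry\}$, and define the linear functional $c$ on $V$ by $\Phi x=c(x)y$. Put $\langle h,h'\rangle_\eta=\sum_ih_ih_i'/\eta_i$. For a functional $a$, let $a^\sharp(\eta)\in V$ represent it in this inner product.

Then $w(\eta)$ is a positive multiple of $c^\sharp(\eta)$, and $c^\sharp$ is homogeneous of degree one. Up to scaling, IRLS therefore iterates the map

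$$T(x)=c^\sharp(|x|).$$

Split $V$ as far as possible into a direct sum of subspaces on disjoint sets of coordinates. The map acts separately on each summand. Summands on which $c=0$ consist of idle coordinates. For the others we use the following lemma.

**Lemma A.2.** *Suppose $V$ admits no such splitting and $c\ne0$. On each nonempty intersection $\mathcal C$ of $V$ with an open orthant, the rational function $\det DT$ is not identically zero.*

*Proof.* After flipping signs, $\mathcal C$ consists of the positive vectors in $V$. The map $T$ is defined by

$$\sum_j\frac{T_j(x)h_j}{x_j}=c(h)\qquad(h\in V). \tag{6}$$

Differentiation gives $\langle DT(x)h,h'\rangle_x=\sum_jT_j(x)h_jh_j'/x_j^2$. Thus $DT(x)$ is self-adjoint for $\langle\cdot,\cdot\rangle_x$.

Suppose $\det DT\equiv0$. Choose a nonempty open set $\Omega\subseteq\mathcal C$ on which $DT$ has constant rank. The kernel varies continuously there. After shrinking $\Omega$, we may assume that the union $N\neq\emptyset$ of the supports of vectors in $\ker DT(x)$ is also constant.

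*First, we find a nonnegative relation among the outputs.* Fix $x\in\Omega$ and $i\in N$. By the constant rank theorem, the fiber of $T$ through $x$ is locally a manifold with tangent spaces $\ker DT$. Intersect it with a suitable affine space to obtain a semialgebraic analytic arc $\xi$, parametrized by $\tau=\xi_i$. The coordinates outside $N$ are constant on this arc.

Each $\xi_j$ is algebraic over $\mathbb R(\tau)$. Embed the field they generate in the field of complex Puiseux series at $\tau=0$. The relations $\xi\in V$ and

$$\sum_jT_j(x)h_j/\xi_j=c(h)\qquad(h\in V)$$

remain valid after this extension of scalars.

Let $Z_i$ be the set of $j$ for which $\xi_j$ has positive order. Then $i\in Z_i\subseteq N$. Take $h$ to be the part of the series $\xi$ with positive exponents. This is allowed because every coefficient vector of $\xi$ lies in the complexification of $V$.

For $j\in Z_i$ we have $h_j/\xi_j=1$. All other ratios, and also $c(h)$, are zero or have positive order. Comparing constant terms gives

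$$\sum_{j\in Z_i}T_j(x)=0.$$

Summing over $i\in N$ produces $a\in\{0,\dots,p\}^p$, with support exactly $N$, such that $a^TT(x)=0$. There are finitely many choices of $a$, so one works on a set of positive measure. By analyticity, it works on all of $\mathcal C$.

*Second, we show that this relation splits $V$.* Differentiating it and using self-adjointness gives $DT(x)a^\sharp(x)=0$. Thus $a^\sharp(x)$ is supported in $N$ for $x\in\Omega$, and hence for all $x\in\mathcal C$.

Consider the flow $\dot x=-a^\sharp(x)$. The vector $(a_j^\sharp/x_j)_j$ minimizes $\sum_jx_j\alpha_j^2$ over $\alpha\in a+V^\perp$, so it is uniformly bounded. The flow therefore exists for all time and stays in $\mathcal C$. It fixes the coordinates outside $N$. Since $a^Tx=\langle a^\sharp,x\rangle_x$, Cauchy–Schwarz gives

$$\frac{d}{ds}\,a^Tx=-\langle a^\sharp,a^\sharp\rangle_x\le-\frac{(a^Tx)^2}{\sum_jx_j}.$$

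So $x$ stays bounded and $x_N\to0$. Therefore, setting the coordinates in $N$ to zero maps $\mathcal C$, and hence $V$, into $V$. As $V$ does not split, $N$ contains every coordinate, and the flow tends to $0$.

But $c$ is constant along the flow, because $c(a^\sharp)=a^TT(x)=0$. Hence $c=0$ on $\mathcal C$, a contradiction. ∎

By the lemma, preimages of null sets under $T$ are null on each summand where $c\ne0$. Thus the points whose orbit meets a coordinate hyperplane of such a summand form a null cone in $V$. This cone meets the feasible set $\{c=1\}$ in a null set, which proves the statement about $w^{\rm init}$.

The lemma also shows that no coordinate of $c^\sharp(\eta)$ vanishes identically on these summands. The differential of $c^\sharp$ with respect to $\log\eta$ is $\Pi_\eta\,\mathrm{diag}(c^\sharp)$, where $\Pi_\eta$ is the projection onto the summand in $\langle\cdot,\cdot\rangle_\eta$. It is surjective wherever all coordinates are nonzero, which is almost everywhere. Hence the exceptional initial weights also form a null set. ∎

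### A.5 Proof of Theorem 5.1

Put $M=m^3$, $w_0=M$ and $w_{m+1}=0$. The least squares equations are

$$z_k=w_k-w_{k+1}\quad(0\le k\le m),\qquad w_k=\eta_k(z_{k-1}-z_k)\quad(1\le k\le m).$$

Solving backward shows that every $z_k$ and $w_k$, for $0\le k\le m$, is a positive multiple of $z_m$. Since $w_0>0$, we get $0<z_k\le w_k\le M$. Thus all weights stay positive, and $w_{k+1}\le\eta_{k+1}z_k$.

For $s_k(t)=-\log_M\eta_k(t)$, these bounds give

$$s_k(t+1)\ge s_k(t)-1,\qquad s_{k+1}(t+1)\ge s_{k+1}(t)+s_k(t+1). \tag{7}$$

At time zero, $w_{k+1}\le z_k$, so $w_k\ge2w_{k+1}$ and $\eta_k(1)\le M2^{-k}$. Hence $s_{k_0}(1)\ge4$ for $k_0=\lceil5\log_2M\rceil$. Define

$$\tau_{k_0}=1,\quad S_{k_0}=4,\qquad\tau_{k+1}=\tau_k+S_k,\quad S_{k+1}=S_k(S_k+1)/2 .$$

We claim that $s_k\ge0$ on $[0,\tau_k]$ and that $s_k(\tau_k)\ge S_k$. This holds for $k_0$. If it holds for $k$, the first inequality in (7) gives $s_k(\tau_k+i)\ge S_k-i$ for $0\le i\le S_k$. Summing the second inequality then proves the claim for $k+1$.

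Since $S_{k+1}/2\ge(S_k/2)^2$, we have $S_k\ge2^{2^{k-k_0}}$. Take $k=\lfloor m/3\rfloor$. For $t\le S_k$, we have $w_k(t)=\eta_k(t+1)\le1$. Therefore $\sum_{j<k}z_j\ge M-1$, and

$$P(w(t))\ge\tfrac12\|z\|^2\ge\frac{(M-1)^2}{2k}.$$

On the other hand, the choice $w_j=M(1-j/(m+1))$ gives

$$P^*\le\frac{M^2}{2(m+1)}+\frac{mM}{2}.$$

The ratio of these bounds tends to $3$, and $k-k_0\ge m/4$ for large $m$. ∎

### A.6 Proof of Theorem 5.2

Replace $\|w_i\|^2$ by $\|w_i\|^2+\epsilon^2$ in (2), and let $J_t$ be the resulting value at $(w(t),\eta(t))$, for $t\ge1$. The smoothed rule minimizes this function over $\eta$. Thus

$$P(w(t))\le J_t\le P(w(t-1))+p\epsilon. \tag{8}$$

Computing the decrease in each half of an iteration gives

$$J_t-J_{t+1}\ge\frac12\sum_i\frac{(\eta_i(t+1)-\eta_i(t))^2}{\eta_i(t)}+\frac\lambda2\|z(t+1)-z(t)\|^2. \tag{9}$$

In particular, for $t\ge1$ we have $J_t\le2B$, $\eta_i(t)\ge\epsilon$ and $\sum_i\eta_i(t)\le4B$.

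Set

$$T=\Big\lfloor\frac{2\log(4B/\epsilon)}{\delta}\Big\rfloor+1,\qquad N=\Big\lceil\frac{4T(1+R^2B/\lambda)}{\delta^2}\Big\rceil .$$

Among $N$ consecutive windows of $T$ steps, starting at time $1$, one has total decrease at most $2B/N$. Suppose it starts at time $t$. By (9) and Cauchy–Schwarz, every time $s$ in that window satisfies

$$R^2\|z(s)-z(t)\|^2\le\frac{4R^2TB}{\lambda N}\le\delta^2.$$

If some $\gamma_i(t)$ exceeded $1+2\delta$, then $\eta_i$ would grow over the window by at least $(1+\delta)^T>4B/\epsilon$. This is impossible, so $\max_i\gamma_i(t)\le1+2\delta$. Inequality (9) also gives

$$\sum_i|\eta_i(t+1)-\eta_i(t)|\le4B/\sqrt N\le2\delta B.$$

Let $w^*$ be a minimizer. The gradient of the quadratic term of $P$ at $w(t)$ is $-\Phi^Tz(t)$. Convexity and $\|w_i\|=\eta_i\gamma_i$ therefore give, at time $t$,

$$\begin{aligned}P(w)-P^*&\le\sum_i\|w_i\|(1-\gamma_i)+\sum_i\|w_i^*\|(\gamma_i-1)\\&\le\sum_i\max(\eta_i-\|w_i\|,0)+2\delta P^*\\&\le2\delta B+p\epsilon+2\delta B\ \le\ 5\delta B.\end{aligned}$$

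By (8) and monotonicity of $J_t$, every later iterate has gap at most $6\delta B$. Finally, $t\le NT$, which is within the stated bound. ∎
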